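# Causal neighborhood models and their worst-case redundancy on Markov random fields

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case excess bit rate that results from coding a nearest-neighbor Markov random field one pixel at a time, with each pixel conditioned on $k$ earlier ones. For large images with $B\ge4$ bits per pixel, it is of order $B/k$. A hollow template in raster order attains this rate. No data-independent scan, choice of neighborhoods, or context tree of equal size improves on it, even when designed for the field. The fields that show this are strictly positive but inhomogeneous. For stationary ergodic 8-bit fields, with hard constraints allowed, we also settle the case in which only the *mean* neighborhood size is $k$. The raster scan then still loses order $1/k$ bits per pixel in the worst case, while the best scan loses $2^{-\Theta(k)}$.

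## 1 Introduction

A sequential image coder predicts each pixel from some of the pixels already sent. Its bit rate exceeds the entropy for two reasons: the conditional distribution is estimated imperfectly, and most of the past is ignored. Popat and Picard [1] addressed the first problem with a cluster-based model that makes neighborhoods of about ten pixels usable, and they proved a consistency result for a fixed neighborhood. This paper is about the second problem. How large must the neighborhood be?

For a Markov chain, one conditioning sample is enough. For a Markov random field (MRF), the local conditional distributions refer to pixels on all sides, and the causal ones generally have unbounded range. The designer has many ways to respond. Conditioning pixels may be placed anywhere, they may be selected adaptively by a context tree, and the image may be scanned in any order. For certain Gaussian fields, such choices give exponential accuracy (Section 1.2). One might hope that some choice works for every MRF.

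We show that none does. For $B\ge4$ and large images, the worst-case loss with $k$ conditioning pixels is of order $B/k$ bits per pixel. A loss of $\epsilon$ therefore requires $2^{\Theta(B^2/\epsilon)}$ conditioning states, for small $\epsilon/B$. The lower bound holds over all data-independent scans, with exact probabilities and no estimation error. Up to a factor $\log^2k$, it persists for bounded potentials, and separately for one fixed shift-invariant system of hard constraints. We also find the rate in higher dimensions, for sufficiently large alphabets.

The scan does matter if a few pixels may have very large neighborhoods. Table I summarizes the results for stationary textures. The upper bounds adapt familiar arguments, and the lower bounds are the contribution of this paper.

TABLE I: Worst-case redundancy over stationary ergodic 8-bit MRFs (hard constraints allowed), as $k\to\infty$

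| Neighborhood budget | Raster scan | Best data-independent scan |
|---|---|---|
| Largest size at most $k$ | $\Theta(1/k)$ | $\Theta(1/k)$ |
| Mean size at most $k$ | $\Theta(1/k)$ | $2^{-\Theta(k)}$ |

### 1.1 Terms and notation

An image $\mathbf x$ is defined on $\Lambda=\{1,\dots,N\}^d$, with $d=2$ unless stated otherwise. Each pixel takes $K=2^B$ values. Logarithms are to base 2, and $h$ is the binary entropy function. The positive constants $c,C$ depend only on $d$.

Two sites are *adjacent* if their Euclidean distance is one, and $\partial S$ is the set of sites outside $S$ that are adjacent to $S$. A random image, on $\Lambda$ or on $\mathbb Z^2$, is an *MRF* if, for every finite $S$, the pixels $\mathbf x_S$ are conditionally independent of the others given $\mathbf x_{\partial S}$. Every *Gibbs field*

$$p(\mathbf x)\propto\exp\Big(-\sum_vU_v(x_v)-\sum_{u,v\text{ adjacent}}U_{uv}(x_u,x_v)\Big)$$

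is an MRF. The potentials $U$ may depend on location. The field is *positive* if they are finite, and an infinite value is a *hard constraint*.

A *causal model* $\tilde p$ has three ingredients:

1. A *scan*, which is an ordering of $\Lambda$ fixed in advance.
2. For each site $v$, a partition of the possible pasts into *states*. Each state is specified by fixing the values of some earlier pixels.
3. For each site and state, a probability mass function for $x_v$.

All three may be designed with full knowledge of $p$. In a *neighborhood model*, $x_v$ is conditioned on a fixed set of earlier pixels, and $k$ such pixels give $K^k$ states. In a context tree, the states are the leaves.

The *redundancy* is $N^{-d}D(p\|\tilde p)$, the excess rate of an ideal entropy coder. By the chain rule,

$$D(p\|\tilde p)\ge\sum_v\big[H(x_v\mid\text{state})-H(x_v\mid\text{all earlier pixels})\big].\tag{1.1}$$

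Every term is nonnegative, and equality holds when the model uses the true conditional distributions.

For a field on $\mathbb Z^2$, we take the least redundancy on the window $\Lambda$ and then the lower limit as $N\to\infty$. The result is denoted

- $R_k$, for causal models with at most $K^k$ states per pixel;
- $\bar R_k$, for neighborhood models of mean size at most $k$;
- $\bar R_k^{\rm ras}$, for the latter models restricted to raster order.

### 1.2 Causal approximation of Markov fields

Causal image models go back to the Markov mesh [2]. Their use as approximations to MRFs was discussed by Besag [3], and their use in arithmetic coding by Langdon and Rissanen [4]. Reyes and Neuhoff [5] compare the redundancy of particular context and cutset schemes.

Fast convergence is known under additional hypotheses. Marcus and Pavlov [6] obtain exponentially accurate entropy approximations under strong spatial mixing. Schäfer, Katzfuss and Owhadi [7] obtain exponentially accurate sparse causal models for Gaussian fields arising from elliptic equations, using a coarse-to-fine scan.

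Negative results have concerned exact representation or particular algorithms. Hoffman, Martin and Rose [8] showed that exact elimination on a grid needs order $\log N$ connections per site, in any order. Ricci-Tersenghi and Semerjian [9] analyzed the failure of sequential sampling by belief propagation on random parity constraints. We know of no earlier redundancy bound for lattice fields that holds for all scans and all neighborhoods.

## 2 Two ways to choose the neighborhoods

### 2.1 Hollow templates

Let $P_r$ be the set of offsets $u$ that precede $0$ in raster (lexicographic) order and satisfy $\|u\|_\infty\le r$. This is the customary solid template. Let $\mathcal N_r$ consist of those offsets in $P_r$ that are adjacent to an offset outside $P_r$. It has at most $Cr^{d-1}$ elements, and at most $7r$ when $d=2$.

**Proposition 1.** *For every MRF on $\Lambda$, the raster-scan model with template $\mathcal N_r$ and the true conditional distributions has redundancy at most $2dB/(r+1)$. Hence $k$ pixels achieve $CBk^{-1/(d-1)}$, and $28B/k$ when $d=2$.*

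*Proof.* Within $\Lambda$, the set $v+\mathcal N_r$ separates the rest of $v+P_r$ from $v$. The hollow and solid templates therefore give the same conditional entropy.

Cut $\Lambda$ into cubes $Q$ of side $r+1$, truncated at the border. The pixels that precede $v$ in its own cube lie in $v+P_r$, so the expected code length is at most $\sum_QH(\mathbf x_Q)$. By the Markov property,

$$\sum_QH(\mathbf x_Q)-H(\mathbf x)\le\sum_QI(\mathbf x_Q;\mathbf x_{\Lambda\setminus Q})\le B\sum_Q|\partial Q|\le\frac{2dBN^d}{r+1}.\qquad\blacksquare$$

### 2.2 Coarse-to-fine scanning

The second construction is George's nested dissection [10], stopped at a fixed scale.

**Proposition 2.** *For every two-dimensional MRF and every integer $l\ge0$, some neighborhood model has mean size at most $24l$ and redundancy at most $2B\,2^{-l}$.*

*Proof.* Let $G_j$ be the set of sites with a coordinate divisible by $2^j$, so that $|G_j|\le2N^2/2^j$. Send $G_l$ first, at $B$ bits per pixel. Then send $G_{j-1}\setminus G_j$ for $j=l,\dots,1$.

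The lines of $G_j$ divide the image into cells. Condition each pixel of $G_{j-1}\setminus G_j$ on the boundary of its cell and on the earlier pixels inside that cell. By the Markov property, its term in (1.1) is zero. At most $4N^2/2^j$ pixels are sent at this stage, each with at most $6\cdot2^j$ conditioning pixels. ∎

For an MRF on $\mathbb Z^2$, both arguments apply away from the border of the window, and the border contributes $o(1)$. This proves the upper bounds in Table I.

## 3 Fields that defeat every scan

**Theorem 1.** *For each $d\ge2$ there is a number $B_d$, with $B_2=4$, such that the following holds. Let $B\ge B_d$, $k\ge1$ and $N\ge Ck^{1/(d-1)}$. There is a positive Gibbs field on $\Lambda$ for which every causal model with at most $K^k$ states per pixel has redundancy at least*

$$cB\,k^{-1/(d-1)}.$$

*When $d=2$, the bound $cB/k$ also holds for every causal model whose conditioning pixels lie within $\ell_\infty$ distance $k$ of the current pixel, however many there are.*

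Proposition 1 is therefore sharp. In the plane, a solid template of $k$ pixels has worst-case redundancy of order $B/\sqrt k$, and hollowing it out gives the best possible order.

The potentials in Theorem 1 grow with $k$. This can be avoided at a logarithmic cost.

**Theorem 2.** *Let $d=2$, $B\ge4$, $k\ge2$ and $N\ge Ck\log k$. There is a positive Gibbs field with all potentials bounded by $CB$ for which every causal model with at most $K^k$ states per pixel has redundancy at least $cB/(k\log^2k)$.*

Both theorems are proved in Appendix C. The idea is to find a code with $n$ bits on which every causal model of moderate size wastes order $n$ bits, and to draw that code in an area of about $n^2$ pixels.

### 3.1 A code with no good ordering

Let $\mathcal C\subset\mathbb F_2^n$ be a linear code, and fix an ordering of its bits. Call bit $j$ *derivable* if, throughout $\mathcal C$, it equals the sum of some set of at most $\delta n$ earlier bits. A coder with unlimited context pays for exactly $\dim\mathcal C$ bits. One that can consult only $\delta n$ bits must pay for every bit that is not derivable.

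**Lemma 1.** *There are constants $\delta,\kappa>0$ such that, for every sufficiently large $n$ divisible by 4, there is a code $\mathcal C\subset\mathbb F_2^n$ with these properties:*

1. *It is defined by $m=3n/4$ parity checks on four bits each. The checks form three layers, and each layer partitions the bits.*
2. *In every ordering, at least $\dim\mathcal C+\kappa n$ bits are not derivable.*

A proof is given in Appendix A. The codes are Gallager's [11]. If a bit could be derived only from a single check, the excess would correspond to the triangulation gap studied by Richardson and Urbanke [12]. Here any combination of checks is allowed. We handle these combinations by a closure argument of the kind used in proof complexity [13].

### 3.2 Drawing the code as an image

Fix $\eta\in(0,1/2)$ with $\eta+h(\eta)\le\kappa/2$. Regard each pixel as a tuple of *slots*. A *labeled* slot holds an element of $\mathbb F_2^b$ and bears a label in $\{1,\dots,n\}$. Unlabeled slots are also allowed.

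For $\mathbf z\in\mathcal C^b$, write $z_j\in\mathbb F_2^b$ for the $j$th bits of the $b$ codewords. Let $\mathbf x+\mathbf z$ be the image obtained by adding $z_j$ to every slot labeled $j$. A random image *renders* $\mathcal C$ if

1. every label occurs;
2. $\mathbf x+\mathbf z$ has the same law as $\mathbf x$, for every $\mathbf z\in\mathcal C^b$; and
3. for each check, and any four slots bearing its four labels, each bit of their sum is nonzero with probability at most $\eta$.

Given a causal model, call a pixel *modest* if either of the following holds:

- It has at most $\eta2^{b\delta n}/K$ states.
- Together with all of its conditioning pixels, it bears at most $\delta n$ distinct labels.

**Lemma 2.** *Suppose that $\mathbf x$ renders $\mathcal C$. For each scan there is a set $F$ of at most $n$ slots such that every causal model with that scan satisfies*

$$D(p\|\tilde p)\ge b\,(\kappa n/2-e),\tag{3.1}$$

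*where $e$ is the number of slots of $F$ that lie in pixels that are not modest.*

A proof is given in Appendix B.

Suppose now that an image consists of independent parts. Fixing all parts but one turns a causal model into a causal model for the remaining part, with no more states or conditioning pixels than before. Code lengths and entropies add over the parts, so **the bounds (3.1) add over independent renderings**. Any other parts contribute nonnegative amounts.

### 3.3 The basic square

The following layout is a crossbar, as in circuit design. Divide a square of side $nw$ into $n$ row bands and $n$ column bands, each of width $w$. Block $(i,j)$ is the intersection of row band $i$ with column band $j$.

Assign check number $\min(i,m)$ to row band $i$, and denote its bits by $j(i,1),\dots,j(i,4)$. Each pixel of block $(i,j)$ has four one-bit slots, numbered 0 to 3 and labeled

$$j,\quad j(i,1),\quad j(i,2),\quad j(i,3).$$

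Impose four kinds of parity constraint:

1. Slot 0 agrees at adjacent pixels of the same column band.
2. Each of slots 1, 2, 3 agrees at adjacent pixels of the same row band.
3. For $a=1,2,3$, slot 0 equals slot $a$ at the bottom right pixel of block $(i,j(i,a))$.
4. The four slots sum to zero at the bottom right pixel of block $(i,j(i,4))$.

An image satisfies all the constraints exactly when, for some codeword $\mathbf z$, every slot labeled $j$ holds $z_j$. Give each image probability proportional to

$$\exp(-J\times\text{number of violated constraints}).\tag{3.2}$$

This is a Gibbs field, and it is positive for finite $J$. Adding a codeword does not change which constraints are violated, so the first two requirements of a rendering hold. For $J=\infty$, the image displays a uniformly random codeword.

## 4 Stationary textures

The fields of Section 3 are inhomogeneous and depend on $k$. If hard constraints are allowed, a single stationary texture can be difficult at all scales.

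**Theorem 3.** *Let $a_1\ge a_2\ge\dots\ge0$ satisfy $\sum_ka_k\le1$. There is a stationary ergodic MRF on $\mathbb Z^2$ with 8-bit pixels such that, for every $k\ge1$,*

$$R_k\ge c\,a_k,\qquad\bar R_k^{\rm ras}\ge c\,a_k,\qquad\bar R_k\ge2^{-Ck}.$$

A proof is given in Appendix D. Taking $a_1=\dots=a_k=1/k$ and the remaining terms zero gives the lower bounds in Table I. Taking $a_k$ proportional to $1/(k\log^2(k+1))$ gives one texture on which the raster scan converges polynomially in the mean neighborhood size. By Proposition 2, the coarse-to-fine scan converges exponentially on the same texture.

We do not claim that this field comes from a shift-invariant potential. The next result supplies such a field, with the same logarithmic loss as in Theorem 2. A field on $\mathbb Z^2$ is Gibbs for a system of hard constraints if, given the exterior of any finite set, it is uniform over the admissible fillings of that set.

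**Theorem 4.** *There is one finite alphabet, and one shift-invariant system of hard constraints on single pixels and adjacent pairs, with the following property. For every $k\ge2$, some stationary ergodic Gibbs field of the system has $R_k\ge c/(k\log^2k)$.*

A proof is given in Appendix E.

## 5 Discussion

### 5.1 Relationship to the cluster-based model

A cluster-based coder [1] with $k$ conditioning pixels is a neighborhood model, whatever the number of kernels and however they are fitted. The same is true of a neural predictor with $k$ input pixels. The lower bounds therefore apply to both, even with unlimited training data.

The results also separate two resources that are easily confused. The largest neighborhood governs the dimension of the hardest estimation problem, and no scan improves its worst-case order. The mean neighborhood governs the number of pixels read during coding. In the worst case, a coarse-to-fine scan reduces it exponentially compared with the raster scan.

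### 5.2 What is not covered

The bounds are worst-case statements, and their constants are small. They do not predict bit rates on natural images. We have not obtained a field whose potentials are both bounded and shift-invariant, and we do not know whether the factor $\log^2k$ in Theorems 2 and 4 is necessary.

The proofs do not cover scans that depend on the image, coders that carry hidden memory or send side information, or kernel models with few kernels and unrestricted neighborhoods. Some restriction on the coder is unavoidable, since a coder that uses the whole past can have zero redundancy.

## 6 Conclusions

For large images with at least four bits per pixel, the worst-case cost of replacing an MRF by a causal model with $k$ conditioning pixels is of order $B/k$. A hollow raster template attains this order, and neither a context tree nor a different fixed scan improves it. For stationary ergodic 8-bit fields under a budget on mean neighborhood size, the raster scan retains the order $1/k$, whereas the best scan achieves $2^{-\Theta(k)}$.

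## A Proof of Lemma 1

Choose three independent, uniformly random partitions of the $n$ bits into numbered groups of four. Each group is a check. Consider the bipartite graph of bits and checks, which has fewer than $2n$ vertices. Any specified $\ell\le n/2$ edges are all present with probability at most $(8/n)^\ell$. We establish three properties, each with probability tending to one.

**(a) Small sets are sparse.** *For each $\epsilon\in(0,1)$ there is $\sigma(\epsilon)>0$ such that every set of $v\le\sigma(\epsilon)n$ vertices spans at most $(1+\epsilon)v$ edges.*

Put $\ell=\lfloor(1+\epsilon)v\rfloor+1$. For small $v/n$, the expected number of violating sets of size $v$ is at most

$$\binom{2n}{v}\binom{v^2}{\ell}\Big(\frac8n\Big)^\ell\le\big[C(v/n)^\epsilon\big]^v.$$

If $\sigma(\epsilon)$ is small enough, the sum over $1\le v\le\sigma(\epsilon)n$ tends to zero.

Put $\beta=\min(\sigma(1/5)/4,\,1/2)$. A set of $u\le\beta n$ bits that meets $t$ checks satisfies $3u\le\frac65(u+t)$. Hence

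$$t\ge3u/2.\tag{A.1}$$

Now fix $\epsilon=\beta/40$. Choose $\sigma>0$ with $5\sigma\le\sigma(\epsilon)$, $8\sigma\le\beta$ and $h(\sigma)\le\epsilon$. Choose $\delta\in(0,\sigma)$ with $h(2\delta)<\sigma/3$.

**(b) There are at most $\epsilon n$ vertex-disjoint cycles.**

The expected number of cycles of length $\ell$ is at most $16^\ell$. Thus, with probability tending to one, there are at most $\epsilon n/2$ cycles of length at most $4/\epsilon$. At most $\epsilon n/2$ longer cycles can be disjoint.

**(c) Short relations use few checks.** *Every vector of $\mathcal C^\perp$ of weight at most $\delta n+1$ is a sum of at most $\sigma n$ checks. Moreover, $\dim\mathcal C\le n/4+2\epsilon n$.*

Call a set of checks *reduced* if it contains at most half of each layer. Any set can be reduced by taking complements within layers. Each such operation adds the all-ones vector $\mathbf 1$ to its sum.

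Consider the reduced sets with $t_1,t_2,t_3$ checks in the three layers, where $t=\max t_i\ge\sigma n/3$. There are at most $\binom{n/4}{t}^3$ of them. The contribution of a layer with $t$ checks is uniform over the vectors of weight $4t$, and independent of the other layers. Also,

$$\binom n{4t}\ge\binom{n/4}t^4\qquad\text{and}\qquad\binom{n/4}t\ge2^t.$$

The expected number of such sets whose sum is within distance $\delta n+1$ of $\mathbf 0$ or $\mathbf 1$, totaled over $t_1,t_2,t_3$, is therefore at most

$$2n^3\,2^{nh(2\delta)-\sigma n/3}\longrightarrow0.$$

So, with probability tending to one, every reduced set with such a sum has at most $\sigma n$ checks. Its sum has weight at most $4\sigma n$ and cannot be near $\mathbf 1$. This proves the first assertion. It also shows that at most $8\cdot2^{nh(\sigma)}$ sets of checks sum to zero. The rank of the checks is thus at least $m-\epsilon n-3$, which proves the second.

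**Counting the bits that are not derivable.** Fix a graph with these properties, and any ordering of the bits. Grow a set $A$, initially empty. At each step let $j$ be the first bit outside $A$.

- If $j$ is not derivable, add it to $A$. Call this a *paid* step.
- If $j$ is derivable, (c) gives at most $\sigma n$ checks whose sum contains $j$ and is otherwise supported in $A$. Let $T$ consist of those among them that are not contained in $A$. Let $U$ be the set of bits outside $A$ that occur in $T$. Add $U$ to $A$.

In a step of the second kind, $j\in U$, and every other bit of $U$ lies in a positive even number of checks of $T$. The graph on $U\cup T$ therefore has at least $2|U|-1$ edges, and it has at most $5\sigma n$ vertices. If it has no cycle, then $|U|\le|T|$. In any case, (a) gives

$$|U|-|T|\le\epsilon(|U|+|T|)+1.$$

The graphs arising in different steps are vertex-disjoint. Summing over steps and using (b), we obtain

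$$\sum|U|\le\sum|T|+3\epsilon n.\tag{A.2}$$

Stop as soon as the number $u$ of bits outside $A$ is at most $\beta n$. A step adds at most $4\sigma n$ bits, so $u\ge\beta n/2$. Every check in every $T$ is now contained in $A$. By (A.1), $\sum|T|\le m-3u/2$. The number of paid steps is therefore

$$n-u-\sum|U|\ \ge\ n-m+\frac u2-3\epsilon n\ \ge\ \dim\mathcal C+\Big(\frac\beta4-5\epsilon\Big)n.$$

The lemma follows with $\kappa=\beta/8$. ∎

## B Proof of Lemma 2

Order the slots according to the scan, with a fixed order inside each pixel. Order the labels by first appearance, and let $y_j$ be the first slot labeled $j$. Let $F$ consist of those $y_j$ for which $j$ is not derivable. By Lemma 1, $|F|\ge\dim\mathcal C+\kappa n$.

For a slot $y$, let $G(y)$ consist of the state of its pixel together with the earlier slots of that pixel. Split each term of (1.1) into slots. The resulting terms are nonnegative, so

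$$D(p\|\tilde p)\ge\sum_{y\in F}H(y\mid G(y))-\sum_{y\in F}H(y\mid\text{earlier slots}).\tag{B.1}$$

The second sum is at most $H(y_1,\dots,y_n)$. In each of the $b$ bit planes, the word $(y_1,\dots,y_n)$ is specified by its $m$ check values and $\dim\mathcal C$ further bits. By the third requirement of a rendering, the second sum is at most

$$b\big(\dim\mathcal C+m\,h(\eta)\big).\tag{B.2}$$

Now let $y_j\in F$ lie in a modest pixel. A value of $G(y_j)$ is an event $E$ that fixes certain earlier slots. Let $P$ be the set of their labels, all of which precede $j$. Regard the bits as linear functionals on $\mathcal C$. There are two cases.

*Bit $j$ is not in the span of $P$.* Some codeword vanishes on $P$ and equals 1 at $j$. Adding it in any one bit plane preserves the law of the image, preserves $E$, and flips that bit of $y_j$. Hence $y_j$ is uniform given $E$.

*Bit $j$ is in the span of $P$.* Since $j$ is not derivable, this span has dimension $\rho>\delta n$. That is impossible under the second condition for modesty. Under the first condition, $G(y_j)$ has at most $\eta2^{b\delta n}$ values. The event $E$ has $2^{b\rho}$ disjoint translates under $\mathcal C^b$, all equally likely, so its probability is at most $2^{-b\delta n}$. The total probability of this case is therefore at most $\eta$.

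It follows that $H(y_j\mid G(y_j))\ge b(1-\eta)$. Combining this with (B.1) and (B.2) gives

$$D(p\|\tilde p)\ge b\big(|F|-e-\eta n-\dim\mathcal C-nh(\eta)\big)\ge b(\kappa n/2-e).\qquad\blacksquare$$

## C Proofs of Theorems 1 and 2

**Theorem 1 in the plane.** Let $b=\lfloor B/4\rfloor\ge B/8$. Choose $n=O(k)$, admissible in Lemma 1, with

$$\delta n\ge8(k+1)+\log(1/\eta).$$

Take the basic square with $w=1$. Choose a finite $J$ so large that all constraints hold with probability at least $1-\eta$. Stack $b$ independent copies as bit planes, and fill the remaining bits with fair coin flips. The result is a positive Gibbs field that renders $\mathcal C$.

Since $K^{k+1}\le\eta2^{b\delta n}$, a pixel with at most $K^k$ states is modest. The pixels within distance $k$ of a site bear at most $4(2k+1)\le\delta n$ labels, so a pixel whose conditioning has that range is modest as well.

Place $\lfloor N/n\rfloor^2\ge N^2/(4n^2)$ independent squares in $\Lambda$, and make all other pixels independent and uniform. By Lemma 2, the redundancy is at least $b\kappa/(8n)\ge cB/k$.

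**Theorem 1 in higher dimensions.** Let $n=L^{d-1}$, with $L$ divisible by 4. Identify the bits with the points of $\{1,\dots,L\}^{d-1}$, the base of a cube of side $L$.

We use the rearrangement theorem for three-stage networks [14]: every permutation of a product $X\times Y$ is a composition of three permutations that change only the $X$, $Y$ and $X$ coordinate, respectively. By induction, every permutation of the base is a composition of $2d-3$ permutations, each of which changes only one coordinate.

For each layer and each $a=1,2,3$, choose a permutation that takes the $a$th bit of every check in the layer to the fourth bit of that check. Factor these nine permutations as above. The *wire* of bit $j$ consists of

- the vertical lines above its initial position and all of its subsequent positions; and
- for each move, the horizontal segment joining the old and new lines, at a height equal to the old value of the changing coordinate.

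Each wire is connected. For each factor, a site lies on one new vertical line and on at most one horizontal segment. Thus each site lies on at most $B_d=1+18(2d-3)$ wires.

Give each pixel a slot labeled $j$ for each wire $j$ through it. Require equally labeled slots of adjacent pixels to agree. Impose each check at one pixel above its fourth bit, where all four wires are present. For large finite $J$, the law (3.2) renders $\mathcal C$.

Now use $b=\lfloor B/B_d\rfloor$ independent planes, and choose $L=O(k^{1/(d-1)})$ with $K^{k+1}\le\eta2^{b\delta n}$. Tiling as before gives redundancy at least $cbn/L^d=cb/L$. ∎

**Theorem 2.** Use the planar construction with $w=\lceil\log n\rceil$. It suffices to show that an absolute constant $J$ meets the third requirement of a rendering. The potentials are then at most $JB$, and tiling gives redundancy at least $cbn/(nw)^2\ge cB/(k\log^2k)$.

We use the second Griffiths inequality [15]. Suppose that spins $s_i=\pm1$ have probability proportional to $\exp(\sum_AJ_A\prod_{i\in A}s_i)$, with all $J_A\ge0$. Then the expectation of any product of spins is nondecreasing in every $J_A$. For (3.2), this means that deleting constraints can only increase the probability that a given sum of slots is nonzero.

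Deleting all constraints but one shows that each is violated with probability at most $\exp(-J)$. Keeping only the agreement constraints for one slot number in one band shows that two such slots disagree with probability at most $\theta$. Here $\theta$ is the largest probability that two sites disagree in the Ising model on a $w\times nw$ rectangle, with free boundary and penalty $J$ per disagreeing edge.

Any two equally labeled slots are linked through at most three bands and two constraints of the third kind. Any four slots bearing the labels of a check therefore violate it with probability at most

$$4\big(3\theta+2\exp(-J)\big)+\exp(-J).\tag{C.1}$$

We bound $\theta$ by the Peierls argument. If two sites disagree, they are separated by a minimal edge cut all of whose edges disagree. Flipping one side shows that a given cut with $\ell$ edges has this property with probability at most $\exp(-J\ell)$.

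Such a cut is crossed by a self-avoiding dual path, which either is closed or has both ends on the border. Once its first edge is chosen, there are at most $2\cdot3^{\ell-1}$ possibilities.

- If $\ell<w$, the path cannot join opposite sides of the rectangle. It then cuts off a region of diameter $O(\ell)$ containing one of the two sites, which leaves $O(\ell^2)$ choices for the first edge.
- If $\ell\ge w$, the whole rectangle has at most $2nw^2\le2\ell^22^\ell$ edges.

Hence

$$\theta\le C\sum_{\ell\ge1}\ell^2\,6^\ell\exp(-J\ell),$$

uniformly in $n$. A sufficiently large constant $J$ makes (C.1) at most $\eta$. ∎

## D Proof of Theorem 3

**Construction.** Let $n_l=2^ln_*$ for $l\ge0$, where $n_*$ is a large constant divisible by 4. Monotonicity gives $\sum_l2^la_{2^l}\le2$, so there is a probability vector with

$$\pi_l\ge2^{l-2}a_{2^l}+2^{-l-2}.$$

Divide the plane into vertical strips by a stationary renewal process, in which width $n_l$ has probability proportional to $\pi_l/n_l$. A given site then lies in a strip of width $n_l$ with probability $\pi_l$.

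Cut each strip into squares, using an independent uniform vertical offset. Fill each square of side $n_l$ with an independent basic square, with $w=1$ and $J=\infty$. Append two *layout symbols* to each pixel:

- A flag says whether its column is the first in its strip, the last, or neither.
- A mark traces a path through the strip. In a square of side $n$, with positions written (row, column) and rows numbered downward, pixels $(i,i)$ and $(i,i+1)$ are marked $\rightarrow$ and $\downarrow$ for $i<n$. All pixels of row $n$ are marked $\leftarrow$. The other pixels are blank.

There are $16\cdot3\cdot4\le256$ pixel values. The field is stationary. It is ergodic because its horizontal shift is a tower over a sequence of independent, identically distributed strips.

**The Markov property.** Let $S$ be finite. Flags are constant along columns, so those in $S$ are determined by $\mathbf x_{\partial S}$.

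The marks in a strip form one doubly infinite path of adjacent sites. The path follows the arrows, except that it moves down from a $\leftarrow$ in the first column. The next site and its mark are determined by the current mark and flag. The path can enter $S$ only from $\partial S$, so the marks in $S$ are also determined by $\mathbf x_{\partial S}$.

In particular, the exterior of $S$ determines the whole layout. Given the layout, the squares are independent. A square that meets $S$ is of one of two types.

*A complete row or column of the square lies in $S$.* The layout symbols on $S\cup\partial S$ then reveal this fact and locate the square. For a row, the flags give the width and horizontal position, and the marks give the row number. For a column, consecutive $\leftarrow$ marks give the height and vertical position, and the $\rightarrow$ mark or the last-column flag gives the column number. The square is a Gibbs field, so its conditional law on $S$ depends only on $\mathbf x_{\partial S}$.

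*No complete row or column lies in $S$.* From each of its sites in $S$, one can reach $\partial S$ without leaving the square, both along the row and along the column. The flags and $\leftarrow$ marks show where the square ends. Slot 0 is copied along the column, and the other slots are copied along the row.

In both cases the conditional law is a function of $\mathbf x_{\partial S}$. The field is therefore an MRF.

**Redundancy.** The layout is a function of the pixels outside $\Lambda$. Its mutual information with $\mathbf x_\Lambda$ is thus at most $8|\partial\Lambda|=32N$. Condition on the layout, and apply Lemma 2 with $b=1$ to the squares of side $n_l$ contained in $\Lambda$. Their expected number is $(1-o(1))\pi_lN^2/n_l^2$. The redundancy is therefore at least

$$\frac{\kappa\pi_l}{2n_l}-\frac{E_l}{N^2}-o(1),\tag{D.1}$$

where $E_l$ is the expected sum of $e$ over these squares.

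*At most $K^k$ states.* Choose $l$ with $2^l\le k<2^{l+1}$. For large $n_*$, all pixels are modest, so $E_l=0$. Since $\pi_l/n_l\ge a_{2^l}/(4n_*)\ge a_k/(4n_*)$, this gives $R_k\ge ca_k$.

For the other two bounds, put $\lambda=\delta n_*/8$, and assume that $\lambda\ge\max(1,8/\kappa)$. Let $\phi_l$ be the fraction of sites whose neighborhood has more than $\lambda2^l$ pixels. Every other site is modest whenever it lies in a square of side $n_l$.

*Raster scan, mean size at most $k$.* With the same $l$ as above, Markov's inequality gives $\phi_l\le2/\lambda\le\kappa/4$. The raster scan induces the same order on every square of side $n_l$, so $F$ occupies the same relative positions in all of them. By stationarity, the expected number of these slots at a given site is at most $\pi_l/n_l$. Hence

$$E_l\le\phi_lN^2\pi_l/n_l,$$

and (D.1) gives $\bar R_k^{\rm ras}\ge\kappa\pi_l/(4n_l)\ge ca_k$.

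*Any scan, mean size at most $k$.* A pixel has four labeled slots, so $E_l\le4\pi_l\phi_lN^2$. Summing a geometric series at each site gives

$$\sum_{l\ge0}2^l\phi_l\le2k/\lambda\le2k.$$

Some $l<\lceil32n_*k/\kappa\rceil$ therefore has $2^l\phi_l\le\kappa/(16n_*)$. For this $l$, (D.1) is at least $\kappa\pi_l/(4n_l)-o(1)$. The error term is uniform over these finitely many $l$, and $\pi_l\ge2^{-l-2}$. Thus $\bar R_k\ge2^{-Ck}$. ∎

## E Proof of Theorem 4

Take $w=\lceil\log n\rceil$ and $J=\infty$. Tile the plane with independent basic squares, and translate the tiling by a uniform random offset. The result is stationary and ergodic. We add a bounded amount of information to each pixel so that the constraints no longer refer to its location.

Each pixel receives a *column tag* and a *row tag*, required to be constant along entire columns and rows, respectively. The tags indicate the first and last lines of each band and of each square. In addition:

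- Column $t$ of column band $j$ carries the $t$th binary digit of $j-1$.
- Row $t$ of row band $i$ carries the $t$th digits of $j(i,a)-1$, for $a=1,\dots,4$.

A token starts at the top left pixel of each block and moves alternately right and down to the bottom right pixel. At the diagonal pixels it compares the column digit with the four row digits, and it remembers which comparisons have succeeded so far. On arrival it has determined whether $j=j(i,a)$, for each $a$. This tells the corner pixel which constraint, if any, to impose. The tags tell adjacent pixels which agreement constraints to impose.

Let each pixel store the token messages that it receives from the left and from above, and those that it sends onward. The outgoing messages are a fixed function of the incoming ones and the tags. All the rules are now shift-invariant constraints on pixels and adjacent pairs, over an alphabet that does not depend on $n$.

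The exterior of a finite set forces the tags inside it, and then forces the messages, by induction in raster order. Given these symbols, the slots are uniform subject to their constraints. The field is therefore Gibbs for this system.

Choose $n=O(k)$ so that $K^{k+1}\le\eta2^{\delta n}$. Condition on the offset, whose entropy does not grow with $N$, and apply Lemma 2 to every complete square. This gives

$$R_k\ge\frac{\kappa n}{2(nw)^2}\ge\frac{c}{k\log^2k}.\qquad\blacksquare$$
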